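# Minimax Estimation of Maximum Mean Discrepancy from One Bit per Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tolstikhin, Sriperumbudur and Schölkopf identified $N^{-1/2}$ as the minimax rate for estimating the Maximum Mean Discrepancy (MMD) with a radial universal kernel, where $N$ is the smaller sample size. We ask whether this rate survives when each observation is encoded separately into one bit, using shared randomness. Our answers hold at constant confidence for every bounded kernel with a separable reproducing kernel Hilbert space. With two rounds of communication the rate is unchanged. With one round the minimax error is, up to universal constants, $\sqrt{\mathcal E_k(N)/N}$, where $\mathcal E_k$ is a truncated spectral entropy of the kernel. For every radial universal kernel on $\mathbb R^d$ this gives the rate $\sqrt{\log N/N}$, even for $d=1$. For these kernels and $d\ge N^{1/3}$, order $\log N$ bits per observation are necessary and sufficient to recover $N^{-1/2}$ in one round.

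## 1 Introduction

Let $k$ be a bounded measurable positive definite kernel on a space $\mathcal X$, with separable reproducing kernel Hilbert space $\mathcal H$. A probability measure $P$ has kernel mean $\mu_P=\int k(\cdot,x)\,dP(x)$, and
$$\mathrm{MMD}_k(P,Q)=\|\mu_P-\mu_Q\|_{\mathcal H}$$
is the distance behind kernel two-sample tests [2]. We want to estimate it from independent i.i.d. samples $(X_i)_{i=1}^n\sim P$ and $(Y_i)_{i=1}^m\sim Q$. Throughout, $N=\min\{n,m\}\ge4$.

**Estimation from full samples.** Tolstikhin, Sriperumbudur and Schölkopf [1] obtained the minimax rate $N^{-1/2}$ for radial universal kernels on $\mathbb R^d$, with a constant independent of $d$. Lower bounds of this order have since been extended to general kernels and domains [4]. Kernel means are estimated at the same rate [3]. With full samples, therefore, the rate does not distinguish the distance from the two infinite-dimensional objects it compares. We study how much of each observation is needed for the distance alone.

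**Estimation from short messages.** In a *one-round $b$-bit protocol*, a random variable $\omega$, independent of the data, is announced publicly. Each observation is then encoded into a message in $\{0,1\}^b$, using only that observation, $\omega$ and private coins. Different observations may have different encoders. The estimator $\hat F$ is a function of $\omega$ and the messages.

In a *two-round protocol* the observations are divided in advance into two groups, and the encoders of the second group may also read the messages of the first. Each observation still produces one message.

A protocol has *accuracy* $\varepsilon$ if
$$\sup_{P,Q}\ \mathbb P\left\{|\hat F-\mathrm{MMD}_k(P,Q)|>\varepsilon\right\}\le\frac15,\tag{1}$$
where the supremum runs over all probability measures on $\mathcal X$. Let $R_{1,b}$ be the infimum of the accuracies of one-round $b$-bit protocols. Let $R_{2,1}$ be the same quantity for two-round one-bit protocols.

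**Earlier work.** Estimating the kernel means first is too expensive. For a radial kernel and $r$ distant points, it amounts to learning a distribution on $r$ symbols in $\ell_2$. With one bit per observation and $N\ge r^2$, that incurs an error of order $\sqrt{r/N}$, even with interaction [5, 6].

The closest results concern discrete distributions. Acharya, Canonne and Tyagi [7] showed that public random hashing gives optimal identity tests. Given shared randomness, interaction improves the communication-constrained rates neither for such tests nor for learning [8]. The collision probability can be estimated from one bit per observation [9], but an error $N^{-1/2}$ for a squared norm guarantees only $N^{-1/4}$ for the norm. Under local privacy, interaction helps for quadratic functionals [10] and two-sample tests [11], compared with one-round mechanisms that have no shared randomness. To our knowledge, neither the rates below nor the gap between them in the presence of shared randomness were known.

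**Contributions.** Theorem 1 shows that the rate of [1] is attained from one bit per observation in two rounds. Theorem 2, our main result, determines the one-round error for every kernel as above and every $N\ge4$. It shows that the second round cannot be dropped for any radial universal kernel on $\mathbb R^d$. Theorem 4 determines how many bits replace that round for these kernels when $d\ge N^{1/3}$.

The protocols combine familiar devices: random linear sketches [12], dithered quantization, and a selection rule in the style of Lepski [16]. The lower bound uses fuzzy hypotheses [14], as does [1], together with trace bounds on information matrices, as in [6, 7]. Its new ingredient is an inequality showing that different magnitudes of the MMD need different parts of the spectrum of one information matrix. Their costs therefore add up.

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. We write $a\wedge b=\min\{a,b\}$ and
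$$D=\sup_{x,y}\|k(\cdot,x)-k(\cdot,y)\|_{\mathcal H},$$
and we assume $D>0$. Let $\lambda_1(P)\ge\lambda_2(P)\ge\cdots$ be the eigenvalues of the covariance operator $C_P$ of $k(\cdot,X)$, $X\sim P$. For real $N\ge1$ define
$$\mathcal E_k(N)=\sup_P\sum_{j\ge1}\lambda_j(P)\log\big(2(j\wedge N)\big).\tag{2}$$
Two-point distributions and the bound $\operatorname{tr}C_P\le D^2/2$ give
$$cD^2\le\mathcal E_k(N)\le D^2\log(2N).\tag{3}$$
As in [1], a *radial kernel* has the form $k(x,y)=\int_0^\infty e^{-t\|x-y\|^2}d\nu(t)$ for a finite non-negative measure $\nu$. It is universal exactly when $\nu_+:=\nu((0,\infty))>0$. On $\mathbb R^d$ it has $D^2=2\nu_+$.

## 2 Main results

We begin with two rounds, where one bit is as good as the whole observation.

**Theorem 1.** *For every bounded kernel with separable $\mathcal H$,*
$$\frac{D}{8\sqrt N}\le R_{2,1}\le\frac{CD}{\sqrt N}.$$
*The lower bound also holds for estimators that see the full samples.*

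The lower bound here is a standard two-point bound. The next theorem shows that with one round the diameter is replaced by the spectral quantity (2).

**Theorem 2.** *For every bounded kernel with separable $\mathcal H$,*
$$c\sqrt{\frac{\mathcal E_k(N)}N}\le R_{1,1}\le C\sqrt{\frac{\mathcal E_k(N)}N}.$$
*The lower bound holds even if the distribution with the larger sample is known.*

We make three remarks on Theorem 2.

*(a)* A non-increasing probability vector $(p_j)$ with Shannon entropy $S$ satisfies $\sum p_j\log j\le S\le2\sum p_j\log j+\log(\pi^2/6)$. Hence $R_{1,1}=O(N^{-1/2})$ if and only if
$$\sup_P\ \operatorname{tr}(C_P)\,S\big(C_P/\operatorname{tr}C_P\big)<\infty,$$
where $S$ now denotes the von Neumann entropy. Entropies of kernel covariance operators were studied for other purposes by Bach [13].

*(b)* For $b$ bits the proof gives $R_{1,b}^2\ge c\,2^{-b}\mathcal E_k(N)/N$.

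*(c)* The proof also covers one-round protocols whose messages have arbitrary length but are $\alpha$-locally differentially private for each $\omega$. If $\alpha\le1$ and $N\alpha^2\ge1$, their accuracy satisfies $\varepsilon^2\ge c\,\mathcal E_k(N\alpha^2)/(N\alpha^2)$. We do not claim a matching private upper bound.

**Corollary 3.** *(i) For every radial universal kernel on $\mathbb R^d$ and every $d\ge1$,*
$$R_{1,1}\asymp\sqrt{\frac{\nu_+\log N}N},\qquad R_{2,1}\asymp\sqrt{\frac{\nu_+}N}.$$
*(ii) For the kernel $e^{-\|x-y\|^2}$ on the unit ball of $\mathbb R^d$,*
$$R_{1,1}\asymp\sqrt{\frac{\log(2(d\wedge N))}N}.$$

On the ball, one round thus retains the rate $N^{-1/2}$ for fixed $d$, but the constant is no longer independent of the dimension. Our last result treats longer messages, under the kernel assumption used in [1].

**Theorem 4.** *Let $k$ be radial on $\mathbb R^d$, with $\nu([t_0,t_1])\ge\beta>0$ for some $0<t_0\le t_1<\infty$. For every integer $b\ge1$,*
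$$c\,\frac{\beta t_0}{t_1N}\left(1+\frac{\log(d\wedge N)}b\right)\le R_{1,b}^2\le C\,\frac{\nu_+}N\left(1+\frac{\log N}b\right).$$

For $d\ge N^{1/3}$ the two sides match up to a factor depending only on $\nu$.

All results for radial kernels on $\mathbb R^d$ remain true if (1) is restricted to infinitely differentiable densities, the class used in [1]. Indeed, each encoder can first add private Gaussian noise to its observation. As the noise variance tends to zero, the resulting change in the MMD tends to zero uniformly in $P$ and $Q$.

## 3 Proofs

The proofs rest on one tool for upper bounds and one for lower bounds. Fix $x_*\in\mathcal X$ and put $\phi(x)=k(\cdot,x)-k(\cdot,x_*)$, so that $\|\phi(x)\|\le D$. Write $M=\mathrm{MMD}_k^2(P,Q)$, and note that $M\le D^2$.

The first tool extracts several estimates of $M$ from the same bits.

**Lemma 5.** *For $l$ in a finite set, let $w_l\ge1$ be an integer and let $H_l$ be an orthogonal projection on $\mathcal H$ of rank at most $2w_l$. Suppose that*
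$$V\ge D^2+\sup_x\sum_l\|(I-H_l)\phi(x)\|^2.$$
*Given $N\ge2$ observations from each distribution, a one-round one-bit protocol produces statistics $U_l$ such that, for all $P,Q$ and $l$,*
$$\mathbb E(U_l-M)^2\le C\left(\frac{M^2}{w_l}+w_lv^2\right),\qquad v=\frac VN.\tag{4}$$

The best width $w_l$ is about $1+M/v$, and so depends on the unknown answer. The second tool shows that every one-round protocol pays for this dependence.

Let $a$ be uniform on a finite set $\mathcal A$ and let $(x_a)$ be points of $\mathcal X$, not necessarily distinct. Let $e:\mathcal A\to\mathbb R^r$ satisfy $\mathbb E\,e(a)=0$ and $\|e(a)\|^2\le r$. For $\|\theta\|\le1/(2\sqrt r)$ define the probability measure
$$P_\theta=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\big(1+\langle\theta,e(a)\rangle\big)\delta_{x_a}.$$

**Proposition 6.** *Consider a one-round protocol with arbitrary message spaces and accuracy $\varepsilon>0$. Assume that*

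1. *$\mathrm{MMD}_k^2(P_\theta,P_0)=\sum_{j=1}^r\lambda_j\theta_j^2$, with $\lambda_1\ge\cdots\ge\lambda_r\ge0$;*
2. *for every $\omega$ and every encoder, the message $Z$ computed from $x_a$ satisfies $\mathbb E\|\mathbb E[e(a)\mid Z]\|^2\le\gamma$;*
3. *$r^3\le N\gamma$.*

*Then*
$$\sum_{j=1}^r\lambda_j\log(2j)\le CN\gamma\,\varepsilon^2.$$

### 3.1 Proof of Lemma 5

**The sketch.** Let $\xi_{l,1},\dots,\xi_{l,w_l}$, for all $l$, be independent public isonormal Gaussian processes on $\mathcal H$. We take jointly measurable versions, defined by Gaussian series in an orthonormal basis. Put
$$S_lh=w_l^{-1/2}\big(\xi_{l,1}(h),\dots,\xi_{l,w_l}(h)\big),$$
so that $\|S_lh\|^2$ has the law of $\|h\|^2\chi^2_{w_l}/w_l$. Let $H$ project onto the sum of the ranges of the $H_l$, and define
$$\Lambda h=\Big(Hh,\ \big(S_l(I-H_l)h\big)_l\Big),\qquad\Psi(x)=\Lambda\phi(x).$$
These vectors lie in a finite-dimensional Euclidean space. Minkowski's inequality gives $\mathbb E\|\Psi(x)\|^8\le CV^4$ for every $x$. Almost surely,
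$$\psi:=\int\Psi\,d(P-Q)=\Lambda(\mu_P-\mu_Q).$$

Let $J_l$ be the orthogonal projection of this space that keeps the range of $H_l$ and the $l$-th sketch. Its rank is at most $3w_l$. The variable $M_l=\|J_l\psi\|^2$ satisfies
$$\mathbb EM_l=M,\qquad\operatorname{Var}M_l\le2M^2/w_l.\tag{5}$$

**The bits.** For each $i\le N$, publicly draw a standard Gaussian vector $g_i$ and a threshold $\tau_i$ with Cauchy density $\varrho(t)=\sqrt V/(\pi(V+t^2))$, all independent. The messages of $X_i$ and $Y_i$ are
$$B_i=\mathbf 1\{\langle g_i,\Psi(X_i)\rangle>\tau_i\},\qquad B_i'=\mathbf 1\{\langle g_i,\Psi(Y_i)\rangle>\tau_i\}.$$
The estimator forms $W_i=g_i(B_i-B_i')/\varrho(\tau_i)$. If $z,z'$ denote the two inner products above, integration over $\tau_i$ gives
$$\mathbb E_{\tau}\frac{B_i-B_i'}{\varrho(\tau_i)}=z-z',\qquad
\mathbb E_{\tau}\frac{(B_i-B_i')^2}{\varrho(\tau_i)^2}=\left|\int_{z'}^z\frac{dt}{\varrho(t)}\right|\le C\left(V+\frac{z^4+z'^4}V\right).$$
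Conditionally on the sketches, the $W_i$ are therefore i.i.d. with mean $\psi$. For every unit vector $y$,
$$\mathbb E[\langle y,W_i\rangle^2\mid\Lambda]\le\sigma^2:=C\left(V+\frac1V\int\|\Psi\|^4\,d(P+Q)\right).$$
By Jensen's inequality, $\mathbb E\sigma^4\le CV^2$.

**The statistics.** Let
$$U_l=\frac1{N(N-1)}\sum_{i\ne i'}\langle J_lW_i,J_lW_{i'}\rangle.$$
Then $\mathbb E[U_l\mid\Lambda]=M_l$, and the variance formula for $U$-statistics gives
$$\operatorname{Var}(U_l\mid\Lambda)\le\frac{4\sigma^2M_l}N+\frac{2\cdot3w_l\,\sigma^4}{N(N-1)}.$$
By (5) and the Cauchy–Schwarz inequality, $\mathbb E[\sigma^2M_l]\le CVM$. Hence
$$\mathbb E(U_l-M)^2\le2M^2/w_l+CMv+Cw_lv^2.$$
Since $2Mv\le M^2/w_l+w_lv^2$, this proves (4). ∎

### 3.2 Proof of Proposition 6

By symmetry assume $n=N$, and fix $Q=P_0$. Given $\omega$, the messages from $Q$ have a known law and are independent of the other messages, so they can be ignored.

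Condition on $\omega$. Let $a_i$ be the label of $X_i$, let $Z_i$ be its message, and write $\mathbb E_0$ for expectation with uniform labels. Put
$$f_i=\mathbb E_0[e(a_i)\mid Z_i],\qquad G=\sum_{i=1}^N\mathbb E_0\,f_if_i^\top.$$
Then $\mathbb E_0f_i=0$ and $\|f_i\|\le\sqrt r$. Relative to their law under $P_0$, the messages under $P_\theta$ have density $\prod_i(1+\langle\theta,f_i\rangle)$. The eigenvalues $\eta_1\ge\cdots\ge\eta_r$ of $G$ satisfy
$$\sum_j\eta_j\le N\gamma.\tag{6}$$

**Step 1: information about the scale of a prior.** Let $\kappa=3r+4$ and $q=r+1$. Let $u$ consist of the first $r$ coordinates of a uniform point on the unit sphere of $\mathbb R^\kappa$. Its density $\pi(u)$ is proportional to $(1-\|u\|^2)^q$ on the unit ball.

Fix a diagonal matrix $A$ with entries in $[0,1]$. For $s>0$ with $s^2\kappa r\le1/4$, let $\mathbb M_s$ be the joint law of $\omega$ and the messages when $\theta=s\sqrt\kappa\,Au$. We claim that for $0<s'<s$,
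$$\mathrm{TV}(\mathbb M_{s'},\mathbb M_s)\le3\log(s/s')\sqrt{\Phi(s)},\qquad
\Phi(s):=\mathbb E_\omega\sum_j\min\{1,s^4\eta_j^2\}.\tag{7}$$

Again condition on $\omega$. Put
$$h_i=s\sqrt\kappa\,Af_i,\qquad L(u)=\prod_i(1+\langle h_i,u\rangle),\qquad\Gamma=s^2AGA.$$
Then $\|h_i\|\le1/2$ and $\sum_i\mathbb E_0h_ih_i^\top=\kappa\Gamma$. The mixture density is $\int L\pi$, and its derivative in $\log s$ is $\int\langle u,\nabla L\rangle\pi$.

Let $\Pi$ be the spectral projection of $\Gamma$ for eigenvalues at most $1$. Let $\Pi'=I-\Pi$ have rank $\ell$. We integrate the two components of the derivative by parts in opposite directions:
$$\int\langle\Pi'u,\nabla L\rangle\,\pi=\int\left(\frac{2q\|\Pi'u\|^2}{1-\|u\|^2}-\ell\right)L\,\pi,$$
$$\int\langle\Pi u,\nabla L\rangle\,\pi=\int\frac{1-\|u\|^2}{2q+2}\operatorname{tr}(\Pi\nabla^2L)\,\pi.$$
The second identity uses $u\pi=-\nabla[(1-\|u\|^2)\pi]/(2q+2)$. There are no boundary terms, because $\pi$ vanishes on the unit sphere.

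Each factor of $L$ is affine in $u$. Thus $\nabla^2L=L\sum_{i\ne i'}y_iy_{i'}^\top$, where $y_i=h_i/(1+\langle h_i,u\rangle)$. The score of the mixture with respect to $\log s$ is therefore the posterior mean of $\Xi_1+\Xi_2$, where
$$\Xi_1=\frac{2q\|\Pi'u\|^2}{1-\|u\|^2}-\ell,\qquad
\Xi_2=\frac{1-\|u\|^2}{2q+2}\sum_{i\ne i'}\langle\Pi y_i,\Pi y_{i'}\rangle.$$

By rotation invariance, $\|\Pi'u\|^2/(1-\|u\|^2)$ is distributed as a ratio $\chi^2_\ell/\chi^2_{2q+2}$ of independent variables. Consequently
$$\mathbb E\,\Xi_1^2=\frac{q\,\ell(\ell+2)}{q-1}-\ell^2\le5\ell.$$

Given $u$, the $y_i$ are independent. They have mean $\mathbb E_0h_i=0$ and second moment
$$\mathbb E_0\frac{h_ih_i^\top}{1+\langle h_i,u\rangle}\preceq2\,\mathbb E_0h_ih_i^\top.$$
Terms of $\Xi_2$ belonging to different unordered pairs are thus conditionally uncorrelated, and
$$\mathbb E\,\Xi_2^2\le\frac{2\,\|2\kappa\,\Pi\Gamma\Pi\|_{\mathrm{HS}}^2}{(2q+2)^2}\le18\,\|\Pi\Gamma\Pi\|_{\mathrm{HS}}^2.$$

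Since $A$ is a contraction, the $j$-th eigenvalue of $\Gamma$ is at most $s^2\eta_j$. By Jensen's inequality, the Fisher information about $\log s$ is at most
$$2\,\mathbb E\,\Xi_1^2+2\,\mathbb E\,\Xi_2^2\le36\sum_j\min\{1,s^4\eta_j^2\}.$$
The total variation between the ends of a smooth path is at most half the integral of the square root of the Fisher information. Our bound is non-decreasing in $s$. Integrating it and averaging over $\omega$ proves (7).

**Step 2: a pair of fuzzy hypotheses at each scale.** Let $p\le r$ be a power of two and put
$$T_p=\sum_j\min\{\lambda_j,\lambda_p\}\ge p\lambda_p.$$
Call $p$ *active* if $p\ge p_0:=2^{12}$ and $T_p\ge4\kappa rp\,\varepsilon^2$. For active $p$ choose
$$A_{jj}^2=\min\{1,\lambda_p/\lambda_j\},\qquad s_p^2=p\,\varepsilon^2/T_p,$$
with $A_{jj}=1$ if $\lambda_j=0$. Then $s_p^2\kappa r\le1/4$, so Step 1 applies.

At scale $s$ the MMD equals $s\sqrt{T_p}\,\zeta$, where $\zeta\ge0$ and
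$$\zeta^2=T_p^{-1}\sum_j\min\{\lambda_j,\lambda_p\}\,\kappa u_j^2.$$
The variables $\kappa u_j^2$ have mean one, variance at most two and negative covariances. Hence
$$\mathbb E(\zeta-1)^2\le\mathbb E(\zeta^2-1)^2\le2\lambda_p/T_p\le2/p.$$
With $\rho=7/\sqrt p\le1/8$, we get $\mathbb P\{|\zeta-1|>\rho\}\le1/20$.

Compare the scales $s_p$ and $s_p'=(1-4\rho)s_p$. When $|\zeta-1|\le\rho$, the MMD is at least $(1-\rho)\varepsilon\sqrt p$ at the first scale and at most $(1-3\rho)\varepsilon\sqrt p$ at the second. These values differ by $14\varepsilon$. Thresholding $\hat F$ at their midpoint gives a test whose two error probabilities are each at most $1/5+1/20=1/4$.

It follows that $\mathrm{TV}(\mathbb M_{s_p'},\mathbb M_{s_p})\ge1/2$. Since $\log(s_p/s_p')\le8\rho$, inequality (7) yields $\Phi(s_p)\ge cp$. Equivalently,
$$T_p\le C\varepsilon^2\,\Phi(s_p)/s_p^2.\tag{8}$$

**Step 3: adding the scales.** Since $T_p$ is non-increasing, successive active values of $s_p^2$ grow by a factor of at least two. For every $\eta>0$,
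$$\sum_{p\text{ active}}\frac{\min\{1,s_p^4\eta^2\}}{s_p^2}
=\eta\sum_{p\text{ active}}\min\left\{\frac1{s_p^2\eta},\ s_p^2\eta\right\}\le4\eta.$$
The protocol has one round, so the same matrix $G$ serves all scales. Summing (8) and using (6) gives
$$\sum_{p\text{ active}}T_p\le CN\gamma\varepsilon^2.$$
The inactive $p\ge p_0$ contribute at most $8\kappa r^2\varepsilon^2\le56N\gamma\varepsilon^2$, by Condition 3.

There remain at most twelve values $p<p_0$. Each has $T_p\le p_0\lambda_1+T_{p_0}$, where we set $T_{p_0}=0$ if $p_0>r$. To bound $\lambda_1$, compare $\theta=0$ with $\theta=(1/(2\sqrt{N\gamma}),0,\dots,0)$. The Kullback–Leibler divergence between the message laws is at most $\theta_1^2\,\mathbb E_\omega G_{11}\le1/4$. By Pinsker's inequality, no test has both error probabilities at most $1/5$. Hence $\sqrt{\lambda_1}\,\theta_1\le2\varepsilon$, that is, $\lambda_1\le16N\gamma\varepsilon^2$.

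Altogether $\sum_pT_p\le CN\gamma\varepsilon^2$. On the other hand,
$$\sum_pT_p\ge\sum_j\lambda_j\big(1+\lfloor\log_2j\rfloor\big)\ge c\sum_j\lambda_j\log(2j).\qquad∎$$

### 3.3 Proof of Theorem 1

**Lower bound.** Assume $n=N$ and let $Q=(\delta_x+\delta_y)/2$. Compare $P=Q$ with $P=Q+(\delta_x-\delta_y)/(4\sqrt N)$. The divergence between the laws of the full samples is at most $1/4$. As in Step 3 above, accuracy $\varepsilon$ requires
$$2\varepsilon\ge\frac{\|k(\cdot,x)-k(\cdot,y)\|}{4\sqrt N}.$$
Taking the supremum over $x,y$ gives the bound.

**Upper bound.** In each round apply Lemma 5 to $\lfloor N/2\rfloor$ fresh pairs, with fresh randomness, a single width $w$, the zero projection and $V=2D^2$. Then $v\asymp D^2/N$. By Chebyshev's inequality there is a universal integer $K$ such that, with probability at least $9/10$,
$$|U-M|\le K\big(M/\sqrt w+v\sqrt w\big).$$

In the first round take $w=4K^2$, which gives $|U-M|\le M/2+2K^2v$. In the second take $w'=\lceil U_+/v\rceil+2K^2+1$. If the first round succeeds, then $w'\asymp1+M/v$. With probability at least $4/5$ both rounds succeed, and the second statistic satisfies $|U'-M|\le C(\sqrt{Mv}+v)$. On this event,
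$$\big|\sqrt{U'_+}-\sqrt M\big|\le\min\left\{\frac{|U'-M|}{\sqrt M},\ |U'-M|^{1/2}\right\}\le C\sqrt v.\qquad∎$$

### 3.4 Proof of Theorem 2

**Upper bound.** Let $L=\lceil\log_4N\rceil$ and $w_l=4^l$ for $0\le l\le L$. With the projections of Lemma A.2 and inequality (3), Lemma 5 applies with $V=C\mathcal E_k(N)\ge D^2$. Since $M\le V\le4^Lv$, Lemma A.1 turns $U_0,\dots,U_L$ into an estimator of accuracy $C\sqrt{V/N}$.

**Lower bound.** Take any points $x_0,\dots,x_r$ and let $\mathcal A=\{0,\dots,r\}$. Choose an orthonormal basis $e_1,\dots,e_r$ of the mean-zero functions on $\mathcal A$ that diagonalizes the quadratic form $f\mapsto\|\mathbb E f(a)\phi(x_a)\|^2$. The eigenvalues of this form are $\lambda_1(P_0),\dots,\lambda_r(P_0)$, and completeness of the basis gives $\|e(a)\|^2=r$. So Condition 1 of Proposition 6 holds.

For a $b$-bit encoder with transition probabilities $W(z\mid a)$, Parseval's identity gives
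$$\mathbb E\|\mathbb E[e(a)\mid Z]\|^2=\sum_z\frac{\operatorname{Var}_aW(z\mid a)}{\mathbb P\{Z=z\}}\le\sum_z\big(1-\mathbb P\{Z=z\}\big)\le2^b-1,$$
where the sums run over messages of positive probability. Thus $\gamma=2^b-1$ is admissible. For a general encoder, the left side is the mean $\chi^2$-divergence of the posterior of $a$ from its prior. Under $\alpha$-local privacy their ratio lies in $[e^{-\alpha},e^\alpha]$, so $\gamma=3\alpha^2$ is admissible when $\alpha\le1$.

Let $1\le N'\le N\gamma$. Proposition 6 with $r=1$ gives $D^2\le CN\gamma\varepsilon^2$. Next apply it with $r=\lfloor N'^{1/3}\rfloor$ and the points of Lemma A.3. For every $P$ we obtain
$$\sum_j\lambda_j(P)\log\big(2(j\wedge r)\big)\le D^2+CN\gamma\varepsilon^2.$$
Since $2N'\le(2r)^4$, the two bounds imply $\mathcal E_k(N')\le CN\gamma\varepsilon^2$. The choice $N'=N$ proves the theorem and Remark (b). The choice $N'=N\alpha^2$ proves Remark (c). ∎

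### 3.5 Proof of Theorem 4

**Upper bound.** Let $L=\lceil\log_4N\rceil$. Divide $\{0,\dots,L\}$ into at most $b$ groups, each of size at most $\lceil(L+1)/b\rceil$. Spend one bit of every observation on each group, using Lemma 5 with $H_l=0$, $w_l=4^l$ and $V=D^2(1+\lceil(L+1)/b\rceil)$. Lemma A.1 requires no independence between the $U_l$ and gives the bound.

**Lower bound.** For $r\le d$, take $\mathcal A=\{-1,1\}^r$, $e(a)=a$ and $x_a=a/(2\sqrt{t_1r})$, padded with zeros. Gaussian kernels factor over coordinates. Writing $y=t/(t_1r)$, we find that Condition 1 holds with
$$\lambda_1=\cdots=\lambda_r=\int\frac{1-e^{-y}}2\left(\frac{1+e^{-y}}2\right)^{r-1}d\nu(t)\ge\frac{\beta t_0}{7t_1r}.\tag{9}$$
The inequality holds because the integrand is at least $(y/4)e^{-1/2}$ on $[t_0,t_1]$.

Pinsker's inequality for each coordinate and subadditivity of entropy give
$$\mathbb E\|\mathbb E[a\mid Z]\|^2\le2I(a;Z)\le2b.$$
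Apply Proposition 6 with $\gamma=2b$ and $r=d\wedge\lfloor N^{1/3}\rfloor$. This yields
$$R_{1,b}^2\ge c\,\frac{\beta t_0}{t_1}\,\frac{\log(d\wedge N)}{Nb}.$$
The remaining term follows from the full-sample lower bound of Theorem 1, since $D^2\ge2\beta$. ∎

### 3.6 Proof of Corollary 3

*(i)* Let $P$ be uniform on $N+1$ points whose mutual distances tend to infinity. The $N$ leading eigenvalues of $C_P$ tend to $\nu_+/(N+1)$. Hence $\mathcal E_k(N)\ge c\nu_+\log N$, and (3) gives the reverse bound. Now apply Theorems 1 and 2.

*(ii)* The cube in (9), with $t_0=t_1=\beta=1$ and $r=d\wedge N$, lies in the unit ball. By the min-max principle its uniform distribution has $\lambda_r(P)\ge1/(7r)$. Thus $\mathcal E_k(N)\ge c\log(2r)$.

For the reverse bound use the feature map with components $e^{-\|x\|^2}\sqrt{2^p/p!}\,x^{\otimes p}$, $p\ge0$. Their squared norms are the Poisson probabilities with mean $2\|x\|^2\le2$. The components of degree at most $p$ span a space of dimension at most $(d+1)^p$. For every $P$ on the ball, therefore,
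$$\sum_{j>(d+1)^p}\lambda_j(P)\le\mathbb P\{\mathrm{Poisson}(2)>p\}.$$
Summing over $p\ge0$ gives $\sum_j\lambda_j(P)\log j\le2\log(d+1)$. Together with (3), this proves $\mathcal E_k(N)\asymp\log(2(d\wedge N))$, and Theorem 2 applies. ∎

## 4 Discussion

The full-sample rate of [1] needs only one bit from each observation, provided that a rough value of the MMD is announced halfway through. Without that announcement a protocol must prepare for all magnitudes at once, and Theorem 2 gives the cost of doing so up to universal constants. For a radial kernel on $\mathbb R^d$, no one-round one-bit estimator is minimax rate optimal in the sense of [1].

Our upper bounds use unlimited shared randomness, and we make no claim about their computational cost. Two statistical questions remain open here. The first is the exact dependence on $b$ in fixed dimension. There, Remark (b) shows that $\log_2\log N-O(1)$ bits are necessary for the rate $N^{-1/2}$, while Theorem 4 shows that $O(\log N)$ bits suffice. The second is whether the private lower bound of Remark (c) is attained for every bounded kernel.

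## A Auxiliary results

**Lemma A.1** (Selecting a width). *Suppose that $U_0,\dots,U_L$ satisfy (4) with $w_l=4^l$, and that $M\le4^Lv$. Then a function of $U_0,\dots,U_L$ and $v$ is within $C\sqrt v$ of $\sqrt M$ with probability at least $4/5$.*

*Proof.* Rescale so that $v=1$. For $x\in[0,2^L]$ let $\ell(x)$ be the least integer $l\ge0$ with $2^l\ge x$. Call $x$ *plausible* if
$$|U_l-x^2|\le B\,2^{\,l+(l-\ell(x))/2}\qquad\text{for all }\ell(x)\le l\le L.$$
For $l\ge\ell(\sqrt M)$, inequality (4) gives $\mathbb E(U_l-M)^2\le C4^l$. Chebyshev's inequality and a geometric sum show that $\sqrt M$ is plausible with probability at least $4/5$, for a large universal $B$.

Let $x<x'$ be plausible and put $j=\ell(x')-\ell(x)$. If $\ell(x')=0$, then $x'-x\le1$. Otherwise $x'>2^{\ell(x')-1}$, and comparing both values with $U_{\ell(x')}$ gives
$$x'-x\le\frac{x'^2-x^2}{x'}\le4B\,2^{j/2}.$$
The definition of $\ell$ also gives $2^j\le2(x'-x+1)$. Thus $(x'-x)^2\le32B^2(x'-x+1)$, and the plausible set has diameter at most $32B^2+1$. Output its infimum, or zero if it is empty. ∎

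**Lemma A.2** (Projections that work for all points). *Let $L=\lceil\log_4N\rceil$. There are orthogonal projections $H_0,\dots,H_L$ with $\operatorname{rank}H_l\le2\cdot4^l$ and*
$$\sup_x\sum_{l=0}^L\|(I-H_l)\phi(x)\|^2\le C\mathcal E_k(N).$$

*Proof.* We use the following case of the minimax theorem [15]. If a real function on a product of a compact convex set and a convex set is affine in each argument and continuous in the first, then $\min\sup=\sup\min$.

The set $\mathcal K_l=\{A:0\preceq A\preceq I,\ \operatorname{tr}A\le4^l\}$ is convex, bounded and closed in the space of Hilbert–Schmidt operators. It is therefore weakly compact. For $(A_l)\in\prod_l\mathcal K_l$ and a probability measure $P$, consider
$$\sum_l\int\langle\phi,(I-A_l)\phi\rangle\,dP.$$
For fixed $P$, the minimum of the $l$-th term is the sum of all but the $4^l$ largest eigenvalues of $\int\phi\otimes\phi\,dP$. This operator is $C_P$ plus an operator of rank at most one. By interlacing, the minimum of the whole sum is at most
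$$\sum_{l=0}^L\sum_{j\ge4^l}\lambda_j(P)\le\sum_j\lambda_j(P)\big(2+\log_4(j\wedge N)\big)\le C\mathcal E_k(N).$$
By the minimax theorem, a single choice of $(A_l)$ satisfies this bound for all $P$, including all point masses. Let $H_l$ be the spectral projection of $A_l$ for eigenvalues at least $1/2$. Its rank is at most $2\cdot4^l$, and $I-H_l\preceq2(I-A_l)$. ∎

**Lemma A.3** (Reduction to few points). *For every $P$ and every integer $r\ge1$ there are points $x_0,\dots,x_r$ whose empirical measure $P_0$ satisfies*
$$2\sum_{j=1}^r\lambda_j(P_0)\log(2j)\ge\sum_j\lambda_j(P)\log\big(2(j\wedge r)\big)-D^2.$$

*Proof.* For a positive trace-class operator $T$ with decreasing eigenvalues $\lambda_j(T)$, put
$$F(T)=\sum_j\lambda_j(T)\log\big(2(j\wedge r)\big)=\log(2r)\operatorname{tr}T-\sum_{j<r}\lambda_j(T)\log(r/j).$$
Draw $x_0,\dots,x_r$ independently from $P$, and let $\tilde C=\frac{r+1}rC_{P_0}$. This is a $U$-statistic with mean $C_P$. Its kernel $\frac12(\phi(x)-\phi(y))^{\otimes2}$ has Hilbert–Schmidt norm at most $D^2/2$, so
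$$\mathbb E\|\tilde C-C_P\|_{\mathrm{HS}}^2\le\frac{D^4}{2(r+1)}.$$
We also have $\mathbb E\operatorname{tr}\tilde C=\operatorname{tr}C_P$ and $\sum_{j<r}\log^2(r/j)\le2r$. The Cauchy–Schwarz and Hoffman–Wielandt inequalities now give
$$\mathbb EF(\tilde C)\ge F(C_P)-\sqrt{2r}\ \mathbb E\|\tilde C-C_P\|_{\mathrm{HS}}\ge F(C_P)-D^2.$$
Choose a realization with $F(\tilde C)\ge F(C_P)-D^2$. Since $C_{P_0}$ has rank at most $r$ and $2F(C_{P_0})\ge F(\tilde C)$, the claim follows. ∎
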